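# RATES OF CONVERGENCE FOR ERRORS-IN-VARIABLES ADDITIVE MODELS WITH UNKNOWN NONCLASSICAL ERRORS

Claude

*Autonomous unpublished manuscript*

We consider additive regression on $[0,1]^d$ when each covariate is recorded once, with an error whose law is unknown and may depend on the true value. There are no replicates, instruments or validation data, and only the conditional mean of the response is modeled. The errors are conditionally independent and ordinary smooth of a given order $\beta$, in an operator sense. The components have $s>\beta+2$ derivatives. The target component has a nonvanishing derivative, and its covariate is measured without bias. For $d\ge3$ and almost every design density of class $C^\alpha$, in the sense of prevalence, we prove that a minimum distance estimator converges at a polynomial rate. For $d\ge4$ and $s>\alpha+4\beta+5$, its $L_2$ risk is at most $n^{-s/(2s+2\alpha+2\beta+2+\delta_d)+o(1)}$, where $\delta_d=(4\beta+2)/(d-3)$. At every positive $C^\alpha$ design we prove a local minimax lower bound of the same form with $\delta_d=0$. The optimal exponent is thus determined up to $O(1/d)$, and it is smaller than the univariate exponent for known errors. With one or two covariates and $\beta>1$, every positive $C^1$ design carries a model that is not identified.

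*MSC2020 subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Additive regression, nonclassical measurement error, unknown error distribution, minimax rate, prevalence.

**1. Introduction.** Consider the additive regression model

$$Y=f_0+f_1(X_1)+\cdots+f_d(X_d)+\varepsilon, \tag{1.1}$$

where $\mathbf X\in[0,1]^d$ is hidden and one records $Y$ and a single contaminated value $Z_j$ of each $X_j$. Without contamination, the components can be estimated at univariate rates [22], for instance by smooth backfitting [20]. Han and Park [14] carried smooth backfitting over to classical errors, $Z_j=X_j+U_j$, and obtained rates that do not depend on $d$. Their kernel is built from the laws of the $U_j$, which must be known. The first open problem they list is to remove this requirement, and they suggest repeated measurements for the purpose.

We ask what can be achieved with no extra data, and without assuming that the errors are classical. In our model the conditional law of $Z_j$ given $X_j$ is an unknown function of two variables. We specify its order $\beta$ of ill-posedness. For the target, say $f_1$, we also require $f_1'\neq0$ and $\mathbb E(Z_1\mid X_1)=X_1$. The other components need not be monotone, and the other measurements may be biased.

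The answer depends on the number of covariates and on the smoothness $\alpha$ of their joint density. Let the components have $s>\beta+2$ derivatives. For $d\le2$ and $\beta>1$, identification can fail at every positive $C^1$ design. For $d\ge3$, a polynomial rate is attainable at almost every $C^\alpha$ design. For $d\ge4$ and $s$ above an explicit threshold, the local minimax exponent at almost every such design lies between

$$\rho_d=\frac{s}{2s+2\alpha+2\beta+2+(4\beta+2)/(d-3)}\quad\text{and}\quad \rho_\infty=\frac{s}{2s+2\alpha+2\beta+2}. \tag{1.2}$$

Each additional covariate brings another unknown function of two variables, yet $\rho_d$ increases to $\rho_\infty$. The univariate exponent for known errors is $s/(2s+2\beta+1)$; see [9]. For large $d$, therefore, the cost of not knowing the errors is that $\beta$ is replaced by $\beta+\alpha+1/2$. For example, with $s=10$, $\alpha=1$, $\beta=2$ and $d=13$, the optimal exponent lies between $10/29$ and $10/28$, against $10/25$ for known errors.

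To see where the information comes from, let $A_jg=\mathbb E(g(Z_j)\mid X_j=\cdot)$. The unbiased scoring property used in [14] amounts to having a right inverse $R_j$ of $A_j$. Put $B_j=R_jf_jA_j$, where a function stands for multiplication by it, and absorb $f_0$ into $f_1$. Additivity gives

$$\mathbb E\Big[Y\prod_{k=1}^d g_k(Z_k)\Big]=\sum_{j=1}^d\mathbb E\Big[(B_jg_j)(Z_j)\prod_{k\ne j}g_k(Z_k)\Big]. \tag{1.3}$$

This is a backfitting equation whose unknowns are operators. It is linear in them, and it involves only the law of the data. The main difficulty is to show that it determines the $B_j$ stably, with nearly the best possible modulus. For this we construct test functions that remove the effects of $B_2,\dots,B_d$ while retaining almost all the information on $B_1$. A second step recovers $f_1$ from $B_1$ with no further loss.

Most work on unknown errors uses replicates [7] or instruments [8, 15]. Without them, identification has been obtained for classical errors [21], discrete covariates [3] and monotone regression [16], by restricting the regression error beyond its mean. Gassiat, Le Corff and Lehéricy [11] showed that dependence between the coordinates of a light-tailed signal identifies classical errors. The minimax rates in their setting are logarithmic. Related work on additive models treats known errors [19] or errors that vanish asymptotically [18]. We know of no earlier rates for (1.1) with unknown nonclassical errors of fixed size in all covariates.

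We borrow several ideas. That additivity can replace an exclusion restriction is due to Ben-Moshe, D'Haultfœuille and Lewbel [2], whose other covariates are observed exactly. Reading a regression function from the spectrum of an operator such as $B_1$ is due to Hu and Schennach [15]. Prevalence [17] was applied to completeness conditions in [1]. Our lower bound is related to those for instrumental regression [4, 13], and the construction for $d\le2$ adapts the similarity transformations of Friedrichs [10].

**2. Methodology.** We observe i.i.d. copies $(\mathbf Z^i,Y^i)$, $1\le i\le n$, of $(\mathbf Z,Y)$. Fix $\beta>0$, an integer $s>\beta+2$ and a large constant $M$, and put $\bar\beta=\beta+1/2$. Let $H^t$ be the $L_2$-Sobolev space of order $t$ on $[0,1]$, with norm $\|\cdot\|_t$. Thus $\|\cdot\|_0$ is the $L_2$ norm, and we write $\langle\cdot,\cdot\rangle$ for its inner product. Let $G^t=H^{t-\beta}(\mathbb R)$.

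2.1. *Unknown errors and unbiased scores.* A model consists of a density $p$ of $\mathbf X$, called the design, Markov kernels from $X_j$ to $Z_j$, the components, and a conditional law of $Y$. Let $\mathcal P_M$ be the class of models that satisfy the following conditions.

(D1) Given $\mathbf X$, the $Z_j$ are independent and the law of $Z_j$ depends on $X_j$ only. Moreover, $\mathbb E(\varepsilon\mid\mathbf X,\mathbf Z)=0$.

(D2) For each $j$ there is a linear map $R_j$ with $A_jR_j=I$ such that $A_j:G^t\to H^t$ and $R_j:H^t\to G^t$ have norm at most $M$, for $t=\beta$ and $t=s$.

(D3) $\mathbb E(Z_1\mid X_1)=X_1$ and $\mathbb EZ_1^2\le M$.

(K1) $p\le M$, $\mathbb EY^2\le M$, and $\|f_j\|_s\le M$ and $\int_0^1f_j=0$ for $1\le j\le d$.

(K2) $|f_1'|\ge1/M$ on $[0,1]$.

By interpolation, the maps in (D2) are bounded for all $t\in[\beta,s]$. Conditions (D3) and (K2) correspond to the centering and injectivity conditions in [15].

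Condition (D2) is the operator form of ordinary smoothness. It holds for classical errors with $|\phi_U(t)|\asymp(1+|t|)^{-\beta}$, as in [14]: to obtain $Rh$, extend $h$ to the line and deconvolve. It is also an open condition, since $R(A'R)^{-1}$ is a right inverse of any $A'$ close to $A$. Hence it holds for every conditional density $p_U(z-x)+\kappa(z,x)$ with $\int\|\kappa(z,\cdot)\|_s^2\,dz$ small. It also holds, with $\beta=2$, for $Z=X+\sigma(X)U$ with standard Laplace $U$ and $\|\sigma-1\|_s$ small. This follows by expanding $(1+\sigma^2t^2)^{-1}$ in powers of $1-\sigma^2$.

2.2. *Minimum distance estimation.* We identify a function $u$ of several variables with the multilinear form $u(g_1,g_2,\dots)=\int u\prod_kg_k$. Define $q,r$ on $\mathbb R^d$ and $m_0,m_1$ on $\mathbb R^{d-1}$ by

$$q(g_1,\dots,g_d)=\mathbb E\prod_{k}g_k(Z_k),\qquad r(g_1,\dots,g_d)=\mathbb E\Big[Y\prod_kg_k(Z_k)\Big],$$

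$$m_\nu(g_2,\dots,g_d)=\mathbb E\Big[Z_1^\nu\prod_{k\ge2}g_k(Z_k)\Big].$$

By (D1) and (D3),

$$q(g_1,\dots,g_d)=p(A_1g_1,\dots,A_dg_d),\qquad m_\nu(g_2,\dots,g_d)=p(x^\nu,A_2g_2,\dots,A_dg_d). \tag{2.1}$$

The formula for $r$ is that for $q$ with $p$ multiplied by the regression function. Since $A_jB_j=f_jA_j$, this proves (1.3). It also shows that the four functions are bounded in $L_2$, uniformly over $\mathcal P_M$.

For a function $u$ with Fourier transform $\phi_u$, put

$$\|u\|_*^2=\int|\phi_u(\mathbf t)|^2\prod_k(1+|t_k|)^{-1}\,d\mathbf t .$$

Let $\hat r$ have Fourier transform $n^{-1}\sum_lY^le^{i\mathbf t\cdot\mathbf Z^l}$ on $[-n,n]^d$ and zero elsewhere. Define $\hat q,\hat m_0,\hat m_1$ in the same way. Integrating the variance and bounding the tail by Plancherel's identity, we get

$$\mathbb E\|\hat u-u\|_*^2\le Cn^{-1}(\log n)^d,\qquad u\in\{q,r,m_0,m_1\}. \tag{2.2}$$

Choose a model $\hat P\in\mathcal P_M$ that minimizes $\sum_u\|\hat u-u_P\|_*$ up to $1/n$. Searching over a countable dense subset makes the choice measurable. Our estimator $\hat f_1$ is the first component of $\hat P$. It depends on $\beta$, $s$ and $M$ only. It needs no bandwidth and no knowledge of the smoothness of the design.

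**3. Theoretical properties.** Throughout, $\alpha\ge1$ is an integer and $C^\alpha=C^\alpha([0,1]^d)$.

3.1. *Stability of the backfitting equation.* Call $S=(S_1,\dots,S_d)$ admissible if each $S_j$ is an operator of norm at most one on both $H^\beta$ and $H^s$. Put

$$p_S(h_1,\dots,h_d)=\sum_{j=1}^dp(h_1,\dots,S_jh_j,\dots,h_d).$$

Let $\Delta_p(S)$ be the Hilbert–Schmidt norm of this form on $(H^{\bar\beta})^d$, that is, the $\ell_2$ norm of its values on an orthonormal basis. Write $\|\cdot\|_\circ$ for the operator norm from $H^{s-2}$ to $L_2$.

The form $p_S$ vanishes when $S_j=c_jI$ with $\sum_jc_j=0$. This is the usual freedom to move constants between components. For $0<\theta\le1$, we say that $p$ is *$\theta$-rigid* with constant $C_p$ if

$$\max_j\min_{c\in\mathbb R}\|S_j-cI\|_\circ\le C_p\,\Delta_p(S)^\theta\qquad\text{for all admissible }S. \tag{3.1}$$

This condition involves neither the components nor the error laws.

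We say that a property holds for *almost every $C^\alpha$ design* if there is a random element $\Xi$ of $C^\alpha$, with integral zero, such that for each $p_0\in C^\alpha$ the function $p_0+\Xi$ has the property with probability one. This is prevalence [17] in the affine space $\{p\in C^\alpha:\int p=1\}$, in which the positive densities form an open set. For given $\theta$ and $C_p$, the set defined by (3.1) is closed, so the sets below are Borel. For $d\ge4$ put

$$\gamma_d=\alpha+\frac12+\Big(\beta+\frac12\Big)\frac{d-1}{d-3},$$

so that $\rho_d=s/(2s+2\gamma_d)$.

THEOREM 3.1. (i) *If $d\ge3$, then almost every $C^\alpha$ design is $\theta$-rigid for some $\theta>0$.*

(ii) *If $d\ge4$ and $s>\gamma_d+\beta+3$, then almost every $C^\alpha$ design is $\theta$-rigid for all $\theta<2\rho_d$.*

The condition on $s$ in (ii) holds for all $d\ge4$ when $s>\alpha+4\beta+5$.

3.2. *Rates of convergence of the component estimator.*

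THEOREM 3.2. *Uniformly over the models in $\mathcal P_M$ whose design is $\theta$-rigid with a given constant,*

$$\mathbb E\|\hat f_1-f_1\|_0\le C\{n^{-1}(\log n)^d\}^{\theta/2}.$$

Since the design is unknown, a local minimax risk must allow it to vary. Let $\mathcal U_M(p)$ be the set of densities of the form $\tilde p(h_1,\dots,h_d)=p(Jh_1,h_2,\dots,h_d)$, where $J$ and $J^{-1}$ have norm at most $M$ on $L_2$ and on $H^s$. These are the bounded distortions of $p$ in its first coordinate. Define

$$\mathcal R_n(p)=\inf_{\check f_1}\ \sup\big\{\mathbb E_P\|\check f_1-f_1\|_0:\ P\in\mathcal P_M\text{ has its design in }\mathcal U_M(p)\big\},$$

where the infimum runs over all estimators, which may depend on $p$.

THEOREM 3.3. *Let $d\ge2$ and let $p\in C^\alpha$ be any positive density. If $M\ge M_0(p,\beta,s)$, then for some $c>0$ and all large $n$,*

$$\mathcal R_n(p)\ge c\{n(\log n)^{2\beta(d-2)}\}^{-\rho_\infty}.$$

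In the proof, the other components and their error laws stay fixed. The bound therefore applies also to an oracle who knows them.

COROLLARY 3.4. *Let $d\ge4$ and $s>\gamma_d+\beta+3$. For almost every positive $C^\alpha$ design $p$ and every $M\ge M_0(p,\beta,s)$,*

$$n^{-\rho_\infty-o(1)}\le\mathcal R_n(p)\le n^{-\rho_d+o(1)},$$

*and $\hat f_1$ attains the upper bound.*

Indeed, for $\tilde p\in\mathcal U_M(p)$ we have $\tilde p_S(h_1,\dots,h_d)=p_{S'}(Jh_1,h_2,\dots,h_d)$ with $S'=(JS_1J^{-1},S_2,\dots,S_d)$. So all members of $\mathcal U_M(p)$ inherit $\theta$-rigidity from $p$, with a common constant. The corollary now follows from the three theorems.

Some restriction on the design is unavoidable. If $p$ is positive and infinitely differentiable, then Theorem 3.3 applies for every $\alpha$, and $\mathcal R_n(p)$ has no polynomial rate. The restriction $d\ge3$ cannot be dropped either.

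THEOREM 3.5. *Let $d\le2$ and $\beta>1$, and let $p$ be any positive $C^1$ density. For large $M$ there are two models in $\mathcal P_M$, one of them with design $p$, that have different first components and the same law of $(\mathbf Z,Y)$.*

**4. Proofs of theorems.** We write $C$ for constants that may change from line to line. We use an orthonormal wavelet basis $(e_a)_{a\ge1}$ of $L_2[0,1]$ of sufficiently high regularity, numbered level by level. It has the following properties; see [5] and Section 4.3 of [12].

(W1) $\|h\|_t^2\asymp\sum_aa^{2t}\langle h,e_a\rangle^2$ for $0\le t\le s$, and $|\langle h,e_a\rangle|\le Ca^{-\alpha-1/2}\|h\|_{C^\alpha}$.

(W2) For dyadic $L\ge L_0$, the $e_a$ with $L<a\le2L$ are orthogonal to polynomials of degree two, and all but a bounded number of them have compact support in $(0,1)$. They satisfy $\sum_{L<a\le2L}|e_a^{(m)}(x)|\le CL^{m+1/2}$ for $0\le m\le\alpha$.

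Let $W_L$ be the span of the functions in (W2), and let $\Pi_N$ be the projection onto the span of $e_1,\dots,e_N$. For $p\in C^\alpha$ and any coordinate $k$, (W1) gives

$$\sum_{b>N}\Big\|\int p\,e_b(x_k)\,dx_k\Big\|_{L_2}^2\le C\|p\|_{C^\alpha}^2N^{-2\alpha}. \tag{4.1}$$

Two elementary facts are used repeatedly. First, the singular values of an operator $T$ satisfy

$$s_{m+1}(T)\le(m+1)^{-1/2}\|T\|_{\rm HS}. \tag{4.2}$$

Second, inserting a bounded operator in one argument of a form multiplies its Hilbert–Schmidt norm by at most the norm of that operator.

4.1. *Proof of Theorem 3.1.* We begin with a reduction to matrix entries.

LEMMA 4.1. *Suppose there are $K,\kappa>0$ with the following property. For all small $\epsilon$, all admissible $S$ with $\Delta_p(S)\le\epsilon$ and all $j$, there is a $c$ such that*

$$|\langle(S_j-cI)e_a,e_b\rangle|\le C\max(a,b)^K\epsilon^\kappa,\qquad a,b\le\epsilon^{-\kappa}.$$

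*Then $p$ is $\theta$-rigid for some $\theta>0$.*

PROOF. Taking $a=b=1$ shows that $|c|\le C$. Put $T=S_j-cI$ and $\Pi=\Pi_{a_0}$, where $a_0=\lfloor\epsilon^{-\kappa/(2K+2)}\rfloor$. Write $T=\Pi T\Pi+(I-\Pi)T\Pi+T(I-\Pi)$. Since $T$ is bounded on $H^\beta$,

$$\|T\|_\circ\le C\big(a_0^{K+1}\epsilon^\kappa+a_0^{-\beta}+a_0^{-(s-2-\beta)}\big).$$

Each term is at most a multiple of a positive power of $\epsilon$. When $\Delta_p(S)$ is not small, (3.1) is trivial. □

*The case $d\ge4$.* Let $\bar i$ be the smallest power of two that is at least $\max(i,L_0)$. For $\mathbf i\in\mathbb N^d$ with $m=\max_k\bar i_k>L_0$, put

$$\sigma_{\mathbf i}=m^{-\alpha}(\log m)^{-d-1}\prod_k\bar i_k^{-1/2},$$

and put $\sigma_{\mathbf i}=0$ otherwise. With independent standard normal $\xi_{\mathbf i}$, define

$$\Xi=\sum_{\mathbf i}\sigma_{\mathbf i}\xi_{\mathbf i}\,e_{i_1}\otimes\cdots\otimes e_{i_d}.$$

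Almost surely $|\xi_{\mathbf i}|\le C(\log m)^{1/2}$. By (W2), the terms with a given $(\bar i_1,\dots,\bar i_d)$ then sum to a function of $C^\alpha$ norm $O((\log m)^{-d-1/2})$. For each dyadic $m$ there are $O((\log m)^{d-1})$ such groups. So the series converges in $C^\alpha$, and its integral is zero.

Fix $p_0$ and let $p=p_0+\Xi$. Constants may now depend on $p$. By symmetry we treat $j=1$ only.

*Step 1: a finite system.* For large dyadic $L$, put

$$D=L^{d-1},\qquad N=\lfloor L^{d-3}/(16d)\rfloor,\qquad\mathcal I=\{L+1,\dots,2L\}^{d-1}.$$

Then $NL^2\le D/(16d)$ and $D\asymp N^{(d-1)/(d-3)}$. Fix $a\le N$, and let $h$ be $e_a$ or $e_1+e_a$. For admissible $S$ with $\Delta_p(S)\le\epsilon$, consider the vector

$$y=\big(p_S(h,e_{i_2},\dots,e_{i_d})\big)_{\mathbf i\in\mathcal I}\in\mathbb R^D .$$

By (W1), its Euclidean norm satisfies $|y|\le C\epsilon a^{\bar\beta}D^{\bar\beta}$. We have

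$$y=T_1S_1h+\sum_{k\ge2}T_k[S_k]. \tag{4.3}$$

Here $(T_1v)_{\mathbf i}=p(v,e_{i_2},\dots,e_{i_d})$. The matrix $[S_k]$ has entries $[S_k]_{bi}=\langle S_ke_i,e_b\rangle$ for $b\ge1$ and $L<i\le2L$, and

$$(T_k[S_k])_{\mathbf i}=\sum_b[S_k]_{b\,i_k}\,p(h,e_{i_2},\dots,e_b,\dots,e_{i_d}),$$

with $e_b$ in position $k$. Matrices carry the Frobenius norm.

Split $T_1$ into a head, $b\le N$, and a tail, $b>N$. For $k\ge2$, split $T_k$ in the same way at $b=NL$. The head of $T_k$ has rank at most $NL^2$. By (4.1), the tail of $T_1$ has Hilbert–Schmidt norm $O(N^{-\alpha})$, and that of $T_k$ has Hilbert–Schmidt norm $O(L^{1/2}N^{-\alpha})$. Since the $S_k$ are bounded on $H^s$, these tails act in (4.3) on arguments of norm $O((a/N)^s)$ and $O(L^{1/2}N^{-s})$, respectively.

*Step 2: removal of the other components.* Identify functions with their coefficient sequences. The head of $T_1$ is $T^0+\Gamma\Sigma$, where $T^0$ comes from $p_0$, $\Gamma$ is a $D\times N$ standard Gaussian matrix, and $\Sigma$ is diagonal with entries at least

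$$\sigma_*=C^{-1}N^{-\alpha-1/2}D^{-1/2}(\log N)^{-d-1}.$$

Let $\mathcal Y$ be the orthogonal complement of $\Sigma h$ in $\mathbb R^N$. Let $\mathcal F$ be the $\sigma$-field generated by $\Gamma\Sigma h$ and by all $\xi_{\mathbf i}$ that are not entries of $\Gamma$. The restriction of $\Gamma$ to $\mathcal Y$ is independent of $\mathcal F$. The tail of $T_1$ is $\mathcal F$-measurable. So are $T_2,\dots,T_d$, because they depend on $p$ only through $p(h,\cdot,\dots,\cdot)$.

Let $V\subset\mathbb R^D$ be the orthogonal complement of the following:

- the range of $T^0$ and the vector $\Gamma\Sigma h$;
- the ranges of the heads of $T_2,\dots,T_d$;
- the leading $\lfloor D/(16d)\rfloor$ left singular vectors of each of the $d$ tails.

Then $V$ is $\mathcal F$-measurable, does not depend on $S$, and has dimension at least $D/2$. Let $\Pi_V$ be the projection onto it.

The least singular value of an $m\times N$ standard Gaussian matrix, $m\ge N$, falls below $\sqrt m-\sqrt N-t$ with probability at most $e^{-t^2/2}$ ([6], Theorem II.13). Since $N\le D/64$, it follows that

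$$|\Pi_V\Gamma w|\ge\tfrac14\sqrt D\,|w|\qquad\text{for all }w\in\mathcal Y, \tag{4.4}$$

except with probability $e^{-D/20}$. There are at most $2N$ choices of $h$. By the Borel–Cantelli lemma, almost surely (4.4) holds for all of them and all large $L$.

Write $\Sigma\Pi_NS_1h=c_h\Sigma h+w$ with $w\in\mathcal Y$, and apply $\Pi_V$ to (4.3). Of the heads, only $\Pi_V\Gamma w$ remains. By (4.2) and $D\ge NL^2$, the tails contribute at most

$$CD^{-1/2}N^{-\alpha}\{(a/N)^s+LN^{-s}\}\le CN^{-\alpha-1/2}(a/N)^s.$$

Also, $\|S_1h-c_hh\|_0\le|w|/\sigma_*+C(a/N)^s$. Together with (4.4) and the bound on $|y|$, this gives

$$\|S_1h-c_hh\|_0\le C(\log N)^{d+1}\big\{\epsilon a^{\bar\beta}N^{\gamma_d}+(a/N)^s\big\}. \tag{4.5}$$

*Step 3: conclusion.* Consecutive values of $N$ have bounded ratios. For small $\epsilon$ and any $a$, we may thus choose $N\asymp a\epsilon^{-1/(s+\gamma_d)}$. For any fixed $\eta>0$, the right-hand side of (4.5) is then at most

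$$\delta_a=C\epsilon^{2\rho_d-\eta}a^{\gamma_d+\bar\beta+\eta}.$$

Comparing the inequalities for $e_1$, $e_a$ and $e_1+e_a$ gives $|c_{e_a}-c_{e_1}|\le C\delta_a$. Hence, with $c=c_{e_1}$,

$$\|(S_1-cI)e_a\|_0\le C\delta_a\qquad\text{for all }a.$$

Lemma 4.1 now gives (i). If $s>\gamma_d+\beta+3$ and $\eta$ is small, the Cauchy–Schwarz inequality gives

$$\|S_1-cI\|_\circ^2\le C\sum_aa^{-2(s-2)}\delta_a^2\le C\epsilon^{2(2\rho_d-\eta)}.$$

This proves (ii).

*The case $d=3$.* Here the construction above leaves too few equations, and we use perturbations of rank one. Put $v_{2a-1}=e_a$ and $v_{2a}=e_1+e_a$. Consider triples $\iota=(j,L,b)$ with $1\le j\le3$, dyadic $L\ge L_0$ and $b\le L^{1/4}$. Let the $u_\iota$ and $w_\iota$ be independent functions of the form $L^{-1/2}\sum_{L<a\le2L}\pm e_a$, with independent fair signs. With $k,l$ denoting the coordinates other than $j$, put

$$\Xi=\sum_\iota L^{-\alpha-1/4}b^{-2}\,v_b(x_j)u_\iota(x_k)w_\iota(x_l).$$

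By (W2), each summand has integral zero and $C^\alpha$ norm $O(L^{-1/4}b^{-3/2})$. So the series converges in $C^\alpha$.

Let $p=p_0+\Xi$ and fix $\iota$, say with $(j,k,l)=(1,2,3)$. Let $p'$ be $p$ without the summand $\iota$. Let $h$ be $e_a$ or $e_a-e_1$, with $a\le L^{1/4}$ and $\langle h,v_b\rangle=0$. By (4.1) and (4.2), there is a subspace $V_3\subset W_L$ of dimension at least $L/2$, determined by $p'$ and $h$, on which

$$\Big\|\int p'\,w(x_3)\,dx_3\Big\|_{L_2}\le CL^{-\alpha-1/2}\|w\|_0,\qquad p'(h,e_i,w)=0\quad(i\le L/4). \tag{4.6}$$

Define $V_2$ by exchanging the second and third coordinates. Let $u$ and $w$ be the projections of $u_\iota$ onto $V_2$ and of $w_\iota$ onto $V_3$.

Given $p'$, each of $\|u\|_0^2$ and $\|w\|_0^2$ has mean at least $1/2$ and variance at most $2/L$. Both are therefore at least $1/4$, except with probability $64/L$. For each $L$ there are $O(L^{1/2})$ pairs $(\iota,h)$. So almost surely both bounds hold for all pairs and all large $L$.

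If $\Delta_p(S)\le\epsilon$, then $|p_S(h,u,w)|\le C\epsilon a^{\bar\beta}L^{2\bar\beta}$. Since $\langle h,v_b\rangle=0$, the summand $\iota$ contributes exactly

$$L^{-\alpha-1/4}b^{-2}\langle S_1h,v_b\rangle\|u\|_0^2\|w\|_0^2$$

to $p_S(h,u,w)$. By (4.6), $|p'(S_1h,u,w)|\le Ca^\beta L^{-\alpha-1/2}$ and

$$|p'(h,S_2u,w)|\le CL^{-\alpha-1/2}\|(I-\Pi_{L/4})S_2u\|_0\le CL^{-\alpha-1/2}.$$

The term with $S_3$ is bounded in the same way. Therefore

$$|\langle S_1h,v_b\rangle|\le Ca^{\bar\beta}b^2\big(\epsilon L^{\alpha+2\bar\beta+1/4}+L^{-1/4}\big).$$

Choose $L\asymp\epsilon^{-1/(\alpha+2\bar\beta+1/2)}$. The pairs $(h,v_b)=(e_a,e_{a'})$ with $a\ne a'$ bound the off-diagonal entries of $S_1$. The pairs $(e_a-e_1,e_1+e_a)$ then bound the differences of its diagonal entries. Lemma 4.1 completes the proof. □

4.2. *Proof of Theorem 3.2.* Let $P,\tilde P\in\mathcal P_M$, where the design $p$ of $P$ is $\theta$-rigid, and suppose $\sum_u\|u-\tilde u\|_*\le\epsilon$. We prove

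$$\|\tilde f_1-f_1\|_0\le C\epsilon^\theta. \tag{4.7}$$

For $\tilde P=\hat P$ we may take $\epsilon=2\sum_u\|\hat u-u\|_*+1/n$. The theorem then follows from (2.2) and Jensen's inequality.

We may assume $\epsilon\le1$. Both functions in (4.7) have integral zero, so it suffices to bound their distance modulo constants. We therefore absorb the intercepts into $f_1$ and $\tilde f_1$. Multiplication by a function in $H^s$ is bounded on $H^t$ for $0\le t\le s$. Hence the operators to which we apply (3.1) are admissible after division by a constant.

We first note that, for any such operator $T$,

$$\Delta_p(T,0,\dots,0)\le C\epsilon\quad\Longrightarrow\quad\|T\|_\circ\le C\epsilon^\theta. \tag{4.8}$$

Indeed, $\|T-cI\|_\circ\le C\epsilon^\theta$ for some $c$. Since $|p(T1,1,\dots,1)|\le C\epsilon$ and $p(1,\dots,1)=1$, we have $|c|\le C\epsilon^\theta$.

*Step 1: the backfitting equation.* Put $Q_k=A_k(\tilde B_k-B_k)$. Equation (1.3) for the two models, together with (2.1), gives

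$$\sum_kp(A_1g_1,\dots,Q_kg_k,\dots,A_dg_d)=(\tilde r-r)(g_1,\dots,g_d)+\sum_k(q-\tilde q)(g_1,\dots,\tilde B_kg_k,\dots,g_d). \tag{4.9}$$

The norm $\|\cdot\|_*$ is equivalent to the Hilbert–Schmidt norm of forms on $G^{\bar\beta}=H^{1/2}(\mathbb R)$. So the form (4.9) has Hilbert–Schmidt norm at most $C\epsilon$.

Substitute $g_k=R_kh_k$ for all $k$. This shows that the operators $S_k=Q_kR_k$ satisfy $\Delta_p(S)\le C\epsilon$. Hence $\|S_1-cI\|_\circ\le C\epsilon^\theta$ for some $c$, and $|c|\le C$.

Next keep $g_k=R_kh_k$ for $k\ge2$, but substitute $g_1=(I-R_1A_1)\tilde R_1h_1$. Then $A_1g_1=0$, so only the term $k=1$ remains on the left of (4.9). By (4.8), the operator $T=Q_1(I-R_1A_1)\tilde R_1$ satisfies $\|T\|_\circ\le C\epsilon^\theta$.

Put $J=A_1\tilde R_1$ and $F=f_1+c$. We have $J\tilde f_1-f_1J=Q_1\tilde R_1=S_1J+T$, and $J$ is bounded on $H^{s-2}$. Thus, as operators,

$$\|J\tilde f_1-FJ\|_\circ\le C\epsilon^\theta. \tag{4.10}$$

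*Step 2: the centering condition.* For $\nu=0,1$, put $v_\nu=J(x^\nu)-x^\nu$. By (2.1),

$$p(v_\nu,h_2,\dots,h_d)=q(\tilde R_1x^\nu,R_2h_2,\dots,R_dh_d)-m_\nu(R_2h_2,\dots,R_dh_d).$$

The right-hand side vanishes when $q,m_\nu$ are replaced by $\tilde q,\tilde m_\nu$, so its Hilbert–Schmidt norm is at most $C\epsilon$. Applying (4.8) to $h\mapsto\langle h,1\rangle v_\nu$ gives

$$\|J(1)-1\|_0+\|J(x)-x\|_0\le C\epsilon^\theta. \tag{4.11}$$

*Step 3: from the operator to the function.* Extend the operators to complex functions by linearity. The chain rule and interpolation give $\|e^{it\tilde f_1}\|_{s-2}\le C(1+|t|)^{s-2}$. Moreover,

$$\frac d{dt}\big\{e^{-itF}J(e^{it\tilde f_1})\big\}=ie^{-itF}(J\tilde f_1-FJ)(e^{it\tilde f_1}).$$

Since $|e^{itF}|=1$, (4.10) and (4.11) yield

$$\|J(e^{it\tilde f_1})-e^{itF}\|_0\le C\epsilon^\theta(1+|t|)^{s-1}.$$

For $\psi\in H^s(\mathbb R)$ we have $\int|\phi_\psi(t)|(1+|t|)^{s-1}dt\le C\|\psi\|_{H^s(\mathbb R)}$. Fourier inversion therefore gives

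$$\|J(\psi\circ\tilde f_1)-\psi\circ F\|_0\le C\epsilon^\theta\|\psi\|_{H^s(\mathbb R)}. \tag{4.12}$$

By (K1) and (K2), the inverse function of $\tilde f_1$ has bounded $H^s$ norm on its domain. It has an extension $\psi$, bounded in $H^s(\mathbb R)$, with $|\psi'|\ge1/C$ on a bounded interval that contains the ranges of $\tilde f_1$ and $F$. To construct it, extend $\log|(\tilde f_1^{-1})'|$ in $H^{s-1}$, exponentiate, integrate with the appropriate sign, and cut off.

Now $\psi\circ\tilde f_1=x$ and $|\tilde f_1-F|\le C|x-\psi\circ F|$. So (4.11) and (4.12) give $\|\tilde f_1-F\|_0\le C\epsilon^\theta$. This proves (4.7). □

4.3. *Proof of Theorem 3.3.* Let $U$ be the difference of two independent gamma variables with shape $\beta/2$ and unit scale. Its characteristic function is $(1+t^2)^{-\beta/2}$, and its density is

$$p_U(u)=c\,e^{-|u|}\int_0^\infty\{w(w+|u|)\}^{\beta/2-1}e^{-2w}\,dw.$$

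Thus $p_U$ is bounded below on compact sets, and

$$|p_U^{(m)}(u)|\le C_m\,p_U(u),\qquad|u|\ge1,\quad m\ge1. \tag{4.13}$$

Let $A,R$ be the corresponding operators in (D2), and let $A^*h=p_U*h$ be the adjoint of $A$.

The *reference model* has design $p$, independent classical errors distributed as $U$, and a response $Y=\pm2d$ with conditional mean $\sum_jX_j$. The following lemma produces other models with the same law of $\mathbf Z$.

LEMMA 4.2. *Let $J_1,\dots,J_d$ be sufficiently close to $I$ in operator norm on $L_2$ and on $H^s$. Assume that $J_j1=1$, that $\tau_j=J_j(x)$ fixes $0$ and $1$, and that $J_jA$ is given by a Markov kernel with mean function $\tau_j$ and density at most $2p_U(z-x)$. Assume also that the form $p'(h_1,\dots,h_d)=p(J_1^{-1}h_1,\dots,J_d^{-1}h_d)$ is given by a probability density that is at most $2\sup p$.*

*Then, for $M\ge M_0(p,\beta,s)$, there is a model in $\mathcal P_M$ with $Y=\pm2d$ and with the same $q$ as the reference model. Its first component is $\tau_1^{-1}$ up to a constant, its design is $p'(h_1\circ\tau_1,\dots,h_d\circ\tau_d)$, and*

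$$r(g_1,\dots,g_d)=p_S(Ag_1,\dots,Ag_d),\qquad S_j=J_j^{-1}xJ_j.$$

PROOF. Draw $\mathbf X'$ from $p'$ and the $Z_j$ from the given kernels. Draw $Y=\pm2d$ with conditional mean $\sum_jX'_j$. The claims about $q$ and $r$ are then immediate.

Take $X_j=\tau_j(X_j')$ as the true covariates, so that $\mathbb E(Z_j\mid X_j)=X_j$. Each $\tau_j$ is close to the identity in $H^s$. It is therefore an increasing diffeomorphism of $[0,1]$ whose inverse is bounded in $H^s$. Composition with $\tau_j$ or $\tau_j^{-1}$ is bounded on $H^t$ for $0\le t\le s$. The new error operator is $g\mapsto(J_jAg)\circ\tau_j^{-1}$, and it has the right inverse $h\mapsto RJ_j^{-1}(h\circ\tau_j)$. All conditions of Section 2.1 follow. □

*The alternatives.* Let $N$ be large and dyadic. Let $v\in W_N$ have compact support in $(0,1)$ and $\|v\|_0\le\eta N^{-s}$, where $\eta$ is a small constant. Put

$$\ell(x)=12(x-1/2),\qquad J_1h=h+\langle h,\ell\rangle v,\qquad Tv=\int v(x_1)\,p\,dx_1,$$

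and $J_k=I$ for $k\ge2$. We have $\langle1,\ell\rangle=0$, $\langle x,\ell\rangle=1$ and $\langle v,\ell\rangle=\langle xv,\ell\rangle=0$. Hence

$$J_1^{-1}h=h-\langle h,\ell\rangle v,\qquad\tau_1=x+v,\qquad p'=p-\ell\otimes Tv.$$

The operator $J_1A$ has kernel $p_U(z-x)+v(x)A^*\ell(z)$. Put $q_\circ=A^*1$. By (4.13), $|A^*\ell(z)|\le6q_\circ(z)\le Cp_U(z-x)$ for all $x\in[0,1]$. So Lemma 4.2 applies. It gives a model $P_v$ with design in $\mathcal U_M(p)$.

The first component of $P_v$ is the inverse function of $x+v$, minus $1/2$. Consequently the first components of $P_v$ and $P_{v'}$ are at distance at least $\|v-v'\|_0/C$. Moreover,

$$J_1^{-1}xJ_1h-xh=\langle h,\ell\rangle xv-\langle xh,\ell\rangle v,$$

so that

$$r_v-r_0=(A^*)^{\otimes d}\{\ell\otimes T(xv)-(x\ell)\otimes Tv\}. \tag{4.14}$$

*The divergence.* The map $A^*$ is bounded from the dual of $H^\beta$ into $L_2(\mathbb R,dz/q_\circ)$. On $[-1,2]$ this follows from (D2), because $q_\circ$ is bounded below there. Elsewhere it follows from $\|p_U(z-\cdot)\|_\beta\le Cq_\circ(z)$, which is a consequence of (4.13).

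Also, $q\ge C^{-1}\prod_kq_\circ(z_k)$, and the conditional probability of $Y=2d$ given $\mathbf Z$ lies in $[1/2,3/4]$ under every $P_v$. By (4.14) and (W1), the Kullback–Leibler divergence between the laws of $(\mathbf Z,Y)$ satisfies

$$\mathrm{KL}(P_v,P_0)\le C\int\frac{(r_v-r_0)^2}{q}\le C\sum_{\mathbf i\in\mathbb N^{d-1}}\frac{(Tv)_{\mathbf i}^2+(T(xv))_{\mathbf i}^2}{(i_2\cdots i_d)^{2\beta}}, \tag{4.15}$$

where subscripts denote tensor wavelet coefficients.

At most $K(1+\log K)^{d-2}$ indices have $i_2\cdots i_d\le K$. Choose $K\asymp N(\log N)^{-(d-2)}$ so that this number is at most $N/16$. Require the corresponding coefficients of $Tv$ and $T(xv)$ to vanish.

By (4.1), applied to $p$ and $x_1p$, the maps $v\mapsto Tv$ and $v\mapsto T(xv)$ have Hilbert–Schmidt norm $O(N^{-\alpha})$ on $W_N$. Require $v$ also to be orthogonal to the leading $N/16$ right singular vectors of each. These constraints and the support condition leave a subspace of dimension at least $N/2$. On it, (4.2) and (4.15) give

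$$\mathrm{KL}(P_v,P_0)\le CN^{-2s-2\alpha-1}K^{-2\beta}.$$

The ball of radius $\eta N^{-s}$ in this subspace contains $2^{N/2}$ points, including $0$, at mutual distance at least $\eta N^{-s}/2$. Take $N$ to be a sufficiently large multiple of

$$\{n(\log n)^{2\beta(d-2)}\}^{1/(2s+2\alpha+2\beta+2)},$$

rounded to a power of two. Then $n\,\mathrm{KL}(P_v,P_0)\le N/100$. Fano's inequality ([23], Theorem 2.5) gives $\mathcal R_n(p)\ge cN^{-s}$, as claimed. □

4.4. *Proof of Theorem 3.5.* Take a nonzero $\chi\in C_c^\infty(0,1)$. If $d=1$, choose it with $\int\chi p=0$ and put $u_1=1$. If $d=2$, choose $\chi\ge0$ and put

$$u_1=\int p(\cdot,y)\chi(y)\,dy,\qquad u_2=-\int p(y,\cdot)\chi(y)\,dy.$$

In both cases $u_j\in C^1$ and $\int u_1>0$. The operators $S_j^\circ h=\langle h,u_j\rangle\chi$ satisfy $p_{S^\circ}=0$. For small $\delta>0$, define

$$D_jh(x)=\int_0^1\frac{h(x)-h(y)}{x-y}\,u_j(y)\,dy,\qquad c_j=-\frac{\chi}{1+\delta D_j\chi},\qquad J_j=I+\delta c_jD_j.$$

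Then $c_j\in C_c^\infty(0,1)$, $J_j1=1$, $J_j\chi=-c_j$ and $\tau_j=x+\delta c_j\int u_j$. From the identity $D_j(xh)=xD_jh+\langle h,u_j\rangle$, we get

$$J_j(x+\delta S_j^\circ)=xJ_j. \tag{4.16}$$

We now check the conditions of Lemma 4.2. Let $\chi_1\in C_c^\infty(0,1)$ equal one near the support of $\chi$, and put $w=\chi_1u_j$. The part of $c_jD_j$ that comes from $u_j-w$ is a smooth multiplier plus an integral operator whose kernel is smooth in $x$ and $C^1$ in $y$. The remaining part is

$$h\mapsto c_j\{h\,\mathcal Hw-\mathcal H(hw)\},\qquad\mathcal Hw(x)=\text{p.v.}\int\frac{w(y)}{x-y}\,dy.$$

Extend $h$ to the line. The Fourier multiplier of $\mathcal H$ is a constant times the sign function. So the transform of the expression in braces at $t$ is bounded by

$$C\int_{tt'\le0}|\phi_h(t-t')|\,|\phi_w(t')|\,dt'.$$

On this range $|t|\le|t-t'|$, and $\phi_w$ is integrable. Young's inequality shows that $J_j=I+O(\delta)$ on $L_2$ and on $H^s$.

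The adjoint of the same part is $h\mapsto c_jh\,\mathcal Hw+w\,\mathcal H(c_jh)$. Since $\mathcal H$ is bounded on $L_3$ and commutes with differentiation, $J_j^*=I+O(\delta)$ on both $L_3$ and the Sobolev space $W^{1,3}(0,1)$. The same therefore holds for its action in one variable on $W^{1,3}((0,1)^d)$. This space embeds in the continuous functions because $d\le2$. Thus $p'$ is uniformly close to $p$. It integrates to one because $J_j1=1$.

Finally, $p_U$ is Hölder continuous because $\beta>1$. Together with (4.13), this gives, for some $\zeta>0$,

$$|p_U(z-x)-p_U(z-y)|\le Cp_U(z-x)|x-y|^\zeta,\qquad x,y\in[0,1].$$

So the kernel of $J_jA$ is $p_U(z-x)(1+O(\delta))$. By Fubini's theorem, it has mass $J_j1=1$ and mean $\tau_j$.

Lemma 4.2 applies. By (4.16) and $p_{S^\circ}=0$, the new model has the same $q$ and $r$ as the reference model. As $Y$ takes only two values, the laws of $(\mathbf Z,Y)$ coincide. The first components differ, since $\tau_1$ is the identity near the endpoints but not everywhere. □

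**5. Concluding remarks.** Under the conditions of Section 2.1, and for almost every design with at least three covariates, the dependence among the covariates can take the place of a known error law. The rate is then polynomial. For $d\ge4$ and sufficiently smooth components, its exponent approaches an oracle lower bound as $d$ grows.

Several questions remain. We have not found the exact exponent for fixed $d$. The gap in (1.2) arises because we use about $NL^2$ equations to recover $N$ coefficients, the others being spent on the error operators of the remaining covariates. For $d=3$, and for $s$ below the threshold in Corollary 3.4, we claim only a positive exponent. The condition $s>\beta+2$ is stronger than the two derivatives assumed in [14].

The estimator is defined by an infinite-dimensional optimization, and we offer no algorithm for it. Since (1.3) is linear in the $B_j$, an iteration that updates one operator at a time is a natural candidate. Nonmonotone targets, an unknown order $\beta$ and supersmooth errors are further topics for study.
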